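# Optimal Permutation Groups for Pooled Anderson-Darling Tests of Goodness-of-Fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (2023) circularizes a goodness-of-fit statistic by averaging it over the cyclic shifts of the $n+1$ uniform spacings. Any transitive permutation group would also treat all spacings alike. This paper asks which group retains the largest fraction of the null variance of the parent statistic, and gives three results. First, a group that is best for all sums of convex functions of the order statistics, including all reweighted Anderson-Darling statistics, exists if and only if $n+1$ is a prime or a power of two. The circle is best in the first case and the group of dyadic shifts in the second. Second, for the Cramér-von Mises statistic the circle asymptotically retains $1/2$, while the sharp asymptotic bound over all transitive groups and sample sizes is $5/7$. Third, consider the curvature of the power function, averaged over step alternatives with the Cramér-von Mises or Anderson-Darling weight. At each fixed level, when $n+1$ is a large power of two, a dyadically pooled test has greater average curvature than every circularly symmetric test.

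## 1 Introduction

Tests of whether $X_1,\dots,X_n$ come from a given continuous distribution $F$ are commonly built from the ordered values $U_{(i)}=F(X_{(i)})$. The Cramér-von Mises statistic, the statistic of Anderson and Darling (1952) and the statistic $Z_A$ of Zhang (2002) are all sums of convex functions of these values. Liu (2023) studied reweighted versions and observed that their power depends strongly on where the true distribution departs from $F$. His remedy, circularization, places the $n+1$ spacings on a circle, recomputes the statistic from every starting point, and pools the results.

The construction rests on two properties of cyclic shifts. They preserve the null law of the spacings, and they carry any spacing to any other. Every transitive group of permutations has both properties. This raises a question that does not seem to have been asked: *among all transitive groups, is the circle the one that loses the least?*

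The choice matters. Averaging the Cramér-von Mises statistic over all permutations gives Greenwood's statistic, and fully symmetric spacings tests have trivial power against root-$n$ alternatives (Chibisov, 1961; Lockhart, 2016). We measure a group by the fraction of the parent's null variance that survives averaging. Section 3.1 relates this fraction to local power.

The first goal is an exact answer in finite samples. A group that is optimal for all convex statistics at once exists precisely when $n+1$ is a prime or a power of two. For primes, Liu's choice is optimal. For powers of two, adding binary digits without carry is optimal, and for $n\ge3$ it is strictly better than the circle for the statistics named above.

The second goal is to cover all sample sizes for the Cramér-von Mises statistic. The best attainable fraction has lower limit $1/2$ and upper limit $5/7$, and we determine the sample sizes along which each limit is approached.

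The third goal is a comparison of tests. For the Cramér-von Mises and Anderson-Darling weights, and large powers of two, a dyadic test has greater mean local power than any circularly symmetric test of the same size, whatever its parent and pooling rule.

Averaging over rotations of the sample space goes back to Watson (1961); see also Beran (1969) and Rothman (1972). The Walsh series that arises from dyadic pooling with constant weight is an analogue, for spacings, of the dyadic diaphony of Hellekalek and Leeb (1997). Each of these works fixes its group in advance. Koning and Hemerik (2024) optimize over subgroups, but for the different purpose of calibrating a given statistic.

On the combinatorial side, we use theorems of Pollard (1974) and of Green and Ruzsa (2005). For translations of $\mathbb Z_2^k$, convexity and Pollard-type inequalities are due to Huczynska, Rakhmonov and Yip (2026), extending Bollobás and Leader (1996). We need such an inequality for all transitive 2-groups, and prove it by two-point rearrangement in the manner of Baernstein and Taylor (1976).

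Section 2 defines pooling over a group. Section 3 identifies the optimal groups, and Section 4 compares power. Section 5 lists limitations and open problems. The longer proofs are in Appendix A.

## 2 Pooled Anderson-Darling Tests

Put $N=n+1$, $\mu_i=i/N$, $U_{(0)}=0$ and $U_{(N)}=1$. Index the spacings by $\Omega=\{0,\dots,n\}$, and write
$$D_s=U_{(s+1)}-U_{(s)},\qquad D(A)=\sum_{s\in A}D_s,\qquad I_i=\{0,\dots,i-1\}.$$
Thus $U_{(i)}=D(I_i)$. Unless stated otherwise, expectations are under the null hypothesis, where the spacings are exchangeable.

Let $\mathcal T$ be the class of nonconstant statistics
$$T=\sum_{i=1}^n\phi_i(U_{(i)}),\qquad \phi_i\text{ convex on }(0,1),\quad E\phi_i(U_{(i)})^2<\infty .$$
It contains the classical statistics of Section 1 and Liu's $R_n^2(w)$ for every nonzero vector of nonnegative weights. Two members receive special attention. They are the Cramér-von Mises and Anderson-Darling statistics in the forms used by Liu:
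$$V_n=\sum_{i=1}^n(U_{(i)}-\mu_i)^2,\qquad
W_n^2=-2\sum_{i=1}^n\Big[\mu_i\ln\frac{U_{(i)}}{\mu_i}+(1-\mu_i)\ln\frac{1-U_{(i)}}{1-\mu_i}\Big].$$

For a group $G$ of permutations of $\Omega$, let $E_g$ denote the average over $g\in G$. The pooled statistic is
$$T^G=E_g\sum_{i=1}^n\phi_i\big(D(gI_i)\big).$$
The *circle* $\mathcal C_N$ consists of the maps $s\mapsto s+x \pmod N$, and $T^{\mathcal C_N}$ is Liu's average-pooled statistic. When $N=2^k$, the *dyadic group* $\mathcal B_N$ consists of the maps $s\mapsto s\oplus x$, where $\oplus$ adds binary digits modulo 2. Both groups have $N$ elements, so direct evaluation costs the same for both.

## 3 Optimal Groups

### 3.1 Intuitions and definition

The map $T\mapsto T^G$ is the orthogonal projection of $L^2$ onto the $G$-invariant statistics. Hence
$$e(T,G)=\frac{\operatorname{Var}T^G}{\operatorname{Var}T}$$
is the largest squared correlation that a $G$-invariant statistic can have with $T$. We call it the *efficiency* of $G$. Passing to a subgroup never lowers it.

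To relate efficiency to power, put $a_u=\mathbf 1_{[0,u]}-u$. Let $E_{\theta,u}$ refer to independent observations from the step density $1+\theta a_u$ on $(0,1)$. For a square-integrable function $Y$ of the order statistics, define its signal by
$$\Gamma_w(Y)=\int_0^1\frac{\partial^2}{\partial\theta^2}E_{\theta,u}Y\Big|_{\theta=0}\,w(u)\,du .$$
When $Y$ is a test, this is the mean curvature of its power function (compare SenGupta and Vermeire, 1986). We call it the *mean local power*. We consider the two pairs
$$(w,T_n)=(1,\;V_n)\qquad\text{and}\qquad (w,T_n)=\big(1/[u(1-u)],\;W_n^2\big).\tag{3.1}$$

**Proposition 1.** *Let $n\ge2$. For each pair in (3.1) there is a statistic $Z_n\in\mathcal T$ with mean zero such that $\Gamma_w(Y)=E[YZ_n]$ for all $Y$, and*
$$\|Z_n/N-(T_n-ET_n)\|_2=O(n^{-1/2}).$$
*For every group $G$:*

*(a) the supremum of $\Gamma_w(Y)^2/\operatorname{Var}Y$ over $G$-invariant $Y$ is $e(Z_n,G)$ times its supremum over all $Y$;*

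*(b) among $G$-invariant tests of a given size, mean local power is maximized by rejecting for large $Z_n^G$.*

The proof is in Appendix A.1. Thus $e(Z_n,G)$ is the share of the signal-to-noise ratio that remains once invariance is imposed. Liu chooses weights to make a variance small. For groups the direction is reversed, because averaging removes signal along with variance.

**Definition 3.1.** A transitive group is *optimal for $T$* if it maximizes $e(T,\cdot)$ among all transitive groups on $\Omega$. It is *uniformly optimal* if it is optimal for every $T\in\mathcal T$.

### 3.2 Finite-sample cases

For $|A|=i$ and $|B|=j$, the covariance of $\phi_i(D(A))$ and $\phi_j(D(B))$ depends on the sets only through $r=|A\cap B|$. Denote it by $c_{ij}(r)$. Then
$$\operatorname{Var}T^G=\operatorname{Cov}(T,T^G)=\sum_{i,j}E_g\,c_{ij}\big(|I_i\cap gI_j|\big).\tag{3.2}$$
For every transitive group, the overlap $|I_i\cap gI_j|$ has mean $ij/N$. The next lemma shows that a good group is one that spreads the overlaps out.

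**Lemma 1.** *The sequence $c_{ij}(r)$ is convex in $r$. It is strictly convex if $\phi_i$ and $\phi_j$ are.*

*Proof.* Suppose that $r-1$ and $r+1$ are possible overlaps. Choose distinct points $s,s',t,t'$, and sets $A,B$ avoiding them with $|A|=i-2$, $|B|=j-2$ and $|A\cap B|=r-1$. With $x=D(A)$, put
$$\Delta_A=\phi_i(x+D_s+D_t)-\phi_i(x+D_{s'}+D_t)-\phi_i(x+D_s+D_{t'})+\phi_i(x+D_{s'}+D_{t'}).$$
Define $\Delta_B$ in the same way from $B$ and $\phi_j$. By convexity, each of $\Delta_A,\Delta_B$ is zero or has the sign of $(D_s-D_{s'})(D_t-D_{t'})$. Under strict convexity both are almost surely nonzero. Expanding the product gives
$$4[c_{ij}(r+1)-2c_{ij}(r)+c_{ij}(r-1)]=E[\Delta_A\Delta_B]\ge0,$$
with strict inequality in the strictly convex case. ∎

**Theorem 1.** *A uniformly optimal group exists if and only if $N$ is a prime or a power of two. More precisely:*

*(a) If $N$ is prime, $\mathcal C_N$ is uniformly optimal.*

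*(b) If $N=2^k$, $\mathcal B_N$ is uniformly optimal. If also $N\ge4$ and $\phi_{N/2}$ is strictly convex, then $e(T,\mathcal B_N)>e(T,\mathcal C_N)$.*

*(c) For every other $N$, no transitive group is optimal for all of the statistics $(U_{(i)}-\mu_i)^2$, $i=1,\dots,n$.*

See Appendix A.2 for the proof. Parts (a) and (b) apply to the logarithmic statistics themselves, with no quadratic approximation.

### 3.3 Large-sample results

For other values of $N$ the best group depends on the statistic. We take $V_n$, and write $e_N^*$ for the maximum of $e(V_n,G)$ over transitive groups.

**Theorem 2.** *(a) The circle is optimal for $V_n$ if and only if $N$ is prime. Its efficiency is $\frac12+O(1/n)$.*

*(b) Let $2^m$ be the largest power of two dividing $N$. Then, with absolute implied constants,*
$$\frac57-\frac3{14}\,8^{-m}-O(1/n)\;\le\; e_N^*\;\le\;\frac57-\frac1{404}\,8^{-m}+O(1/n).$$

*(c) Along a sequence $N\to\infty$, we have $e_N^*\to5/7$ if and only if $m\to\infty$. We have $e_N^*\to1/2$ if and only if the least prime factor of $N$ tends to infinity.*

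The proof is in Appendix A.3.

**Remark 3.1.** Most of the gain is available for every odd $n$. Rotate the lower and upper halves of the spacings independently, and allow the halves to be exchanged. This group has efficiency $11/16+O(1/n)$.

## 4 Power Comparison

Let $\Gamma_w(G,\alpha)$ be the greatest mean local power of a $G$-invariant test of size $\alpha$. For $G=\mathcal C_N$, the competitors include the average-pooled and max-pooled versions of every parent statistic. Put
$$\beta_j=\int_0^1\operatorname{dist}(u,2^{-j}\mathbb Z)^2w(u)\,du,\qquad
\gamma_l=\int_0^1\frac{\sin^2(\pi lu)}{\pi^2l^2}\,w(u)\,du .$$

**Theorem 3.** *Take either pair in (3.1), and let $N\to\infty$ through powers of two.*

*(a) In distribution and with the first two moments,*
$$T_n^{\mathcal B_N}\to\sum_{j\ge0}\beta_j\chi^2_{2^j},\qquad T_n^{\mathcal C_N}\to\sum_{l\ge1}\gamma_l\chi^2_2,$$
*where the chi-square variables in each series are independent.*

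*(b) For every $\alpha\in(0,1)$,*
$$\lim\Gamma_w(\mathcal B_N,\alpha)/N\;>\;\lim\Gamma_w(\mathcal C_N,\alpha)/N .$$

The proof is in Appendix A.4. The circular limit is included for comparison. It is the one anticipated by Liu (2023), and for $w=1$ it is a multiple of Watson's law. The dyadic limit supplies large-sample critical values.

**Remark 4.1.** The limiting variance of the Anderson-Darling statistic is $2(\pi^2/3-3)$. Summing the series for the variances in (a), the limiting efficiency for $W_n^2$ is about $0.65$ under dyadic pooling and about $0.48$ under circularization.

## 5 Concluding Remarks

Whether the circle is the best way to remove the location effect depends on the arithmetic of $n+1$. It cannot be improved when $n+1$ is prime, and it can be improved substantially when $n+1$ is a large power of two.

The criteria used here average over alternatives. They do not assert greater power against each alternative, and no simulation study is reported. Also, the dyadic group treats all single spacings alike but not all adjacent pairs. The circle remains natural when that stronger symmetry is wanted.

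Three problems remain open: the exact value of $e_N^*$ for general composite $N$, the analogue of Theorem 2 for $W_n^2$, and the choice of group for max pooling.

## References

Anderson, T. W. and D. A. Darling (1952). Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. *Ann. Math. Statist.* 23, 193–212.

Baernstein, A. and B. A. Taylor (1976). Spherical rearrangements, subharmonic functions, and ∗-functions in $n$-space. *Duke Math. J.* 43, 245–268.

Beran, R. J. (1969). Asymptotic theory of a class of tests for uniformity of a circular distribution. *Ann. Math. Statist.* 40, 1196–1206.

Bollobás, B. and I. Leader (1996). Sums in the grid. *Discrete Math.* 162, 31–48.

Chibisov, D. M. (1961). On the tests of fit based on sample spacings. *Theory Probab. Appl.* 6, 325–329.

Green, B. and I. Z. Ruzsa (2005). Sum-free sets in abelian groups. *Israel J. Math.* 147, 157–188.

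Hellekalek, P. and H. Leeb (1997). Dyadic diaphony. *Acta Arith.* 80, 187–196.

Huczynska, S., F. Rakhmonov and C. H. Yip (2026). Majorization and additive tuples in $\mathbb Z_2^n$. arXiv:2609.07855.

Koning, N. W. and J. Hemerik (2024). More efficient exact group invariance testing: using a representative subgroup. *Biometrika* 111. arXiv:2202.00967.

Liu, C. (2023). Reweighted and circularized Anderson-Darling tests of goodness-of-fit. *J. Nonparametr. Stat.* arXiv:2209.08050.

Lockhart, R. A. (2016). Inefficient best invariant tests. arXiv:1608.05994.

Pollard, J. M. (1974). A generalisation of the theorem of Cauchy and Davenport. *J. London Math. Soc.* (2) 8, 460–462.

Rothman, E. D. (1972). Tests for uniformity of a circular distribution. *Sankhyā A* 34, 23–32.

SenGupta, A. and L. Vermeire (1986). Locally optimal tests for multiparameter hypotheses. *J. Amer. Statist. Assoc.* 81, 819–825.

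Watson, G. S. (1961). Goodness-of-fit tests on a circle. *Biometrika* 48, 109–114.

Zhang, J. (2002). Powerful goodness-of-fit tests based on the likelihood ratio. *J. R. Stat. Soc. B* 64, 281–294.

## A Proofs of Theorems

### A.1 Proof of Proposition 1

Differentiating the likelihood $\prod_l(1+\theta a_u(U_l))$ twice gives $\Gamma_w(Y)=E[YZ_n]$, where
$$Z_n=\int_0^1\sum_{l\ne l'}a_u(U_l)a_u(U_{l'})\,w(u)\,du,\qquad EZ_n=0 .$$
Fubini's theorem applies because $\int a_u(x)^2w(u)\,du=O(1+|\ln x(1-x)|)$.

If $k$ observations lie below $u$, the inner sum equals $(k-nu)^2-k(1-u)^2-(n-k)u^2$. Comparing $k=i-1$ with $k=i$ gives
$$\partial Z_n/\partial U_{(i)}=2[(n-1)U_{(i)}-(i-1)]\,w(U_{(i)}).$$
Up to a constant, $Z_n$ is therefore $\sum_i\phi_i(U_{(i)})$, with
$$\phi_i(u)=(n-1)u^2-2(i-1)u\quad\text{or}\quad \phi_i(u)=-2[(i-1)\ln u+(n-i)\ln(1-u)]$$
in the two cases. These functions are convex. Up to a constant, $Z_n-NT_n$ is $2\sum U_l(1-U_l)$ or $2\sum\ln[U_l(1-U_l)]$, which has variance $O(n)$.

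For invariant $Y$ we have $E[YZ_n]=E[YZ_n^G]$. Now (a) is the Cauchy-Schwarz inequality and (b) is the Neyman-Pearson lemma. ∎

### A.2 Proof of Theorem 1

If $G$ is transitive on $p^k$ points, with $p$ prime, then so is a Sylow $p$-subgroup $P$. Indeed, $p^k$ divides $[G:P_s]=[G:P][P:P_s]$, and hence divides the orbit size $[P:P_s]$. Since $e(T,P)\ge e(T,G)$, it suffices in such degrees to consider $p$-groups.

**Part (a).** A transitive $p$-group on $p$ points is $\mathbb Z_p$ acting by translation, after relabelling. Pollard's theorem states that for $A,B\subset\mathbb Z_p$ and integers $1\le t\le\min(|A|,|B|)$,
$$\sum_x\min\{t,|A\cap(B+x)|\}\ge t\min\{p,\,|A|+|B|-t\}.$$
Equality holds for two intervals. A convex sequence is an affine function minus a nonnegative combination of the functions $\min(t,\cdot)$. By Lemma 1, each term of (3.2) is therefore largest when the relabelled sets $I_i$ are intervals, as they are for $\mathcal C_N$.

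**Part (b).** We show that for a transitive 2-group on $\Omega$, a convex function $c$, and sets with $|A|=i$ and $|B|=j$,
$$E_g\,c(|A\cap gB|)\le \frac1N\sum_{x\in\Omega}c\big(|I_i\cap(I_j\oplus x)|\big).\tag{A.1}$$

*The two-point step.* Let a group $H$ act on a set $Y$, and let $z\in H$ be a central involution without fixed points. Then $H$ acts on the set $\bar Y$ of pairs $\{y,zy\}$, and $H\times\mathbb Z_2$ acts on $\bar Y\times\mathbb Z_2$. Define $A^*\subset\bar Y\times\mathbb Z_2$ to contain $(\bar y,0)$ if the pair $\bar y$ meets $A$, and $(\bar y,1)$ if $\bar y\subset A$. Define $B^*$ likewise.

Fix $g$ and compare
$$\big(|A\cap gB|,\ |A\cap zgB|\big)\quad\text{with}\quad\big(|A^*\cap(g,0)B^*|,\ |A^*\cap(g,1)B^*|\big).$$
The two vectors have the same sum. A pair $\bar y$ contributes to the difference of the coordinates only if it holds exactly one point of $A$ and exactly one point of $gB$. It then contributes $\pm1$ in the first vector and $+1$ in the second. By convexity, the step does not decrease the mean of $c$.

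*Reduction to $\mathcal B_N$.* Consider $P\times\mathbb Z_2^l$ acting on $Y\times\mathbb Z_2^l$, where $P$ is a transitive 2-group on $Y$ and $|Y|>1$. The group $P$ has a central involution. Its fixed set is $P$-invariant, hence empty. The step produces an action of the same form with $|Y|$ halved and $l$ increased by one. Starting from $l=0$, we reach $\mathcal B_N$ after $k$ steps.

*Reduction to initial segments.* In $\mathcal B_N$, take any $z\neq0$. The smaller members of the pairs $\{s,s\oplus z\}$ are the points with digit 0 in the leading position of $z$. They form a subgroup complementary to $\{0,z\}$. The step can therefore be carried out within $\Omega$, by moving each lone point of $A$ or $B$ to the smaller place in its pair. Repeat this while some $z$ moves a point. The process stops because the sum of the elements decreases. At the end, $s\in A$ and $t<s$ imply $t\in A$, as the choice $z=s\oplus t$ shows, and the same holds for $B$. This proves (A.1).

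Uniform optimality now follows from (3.2) and Lemma 1. For strictness, apply (A.1) to each term for $\mathcal C_N$, and look at $i=j=N/2$. Under $\mathcal B_N$ the overlap takes only the extreme values $0$ and $N/2$. Under $\mathcal C_N$ it has the same mean and takes intermediate values.

**Part (c).** Write $D_s=\varepsilon_s/\sum_t\varepsilon_t$ with independent standard exponential variables $\varepsilon_s$. Their sum is independent of $D$, and their fourth cumulant is 6. For $\phi_i(u)=(u-\mu_i)^2$, put $a=\mathbf 1_A-\mu_i$ and $b=\mathbf 1_B-\mu_j$ in $\mathbb R^N$. Then
$$c_{ij}(r)=\frac{2(r-ij/N)^2+6\sum_sa_s^2b_s^2+|a|^2|b|^2}{N(N+1)(N+2)(N+3)}-\frac{|a|^2|b|^2}{N^2(N+1)^2}.\tag{A.2}$$
Apart from the term in $(r-ij/N)^2$, this is affine in $r$ and uniformly $O(N^{-3})$. So a transitive group is optimal for $(U_{(i)}-\mu_i)^2$ exactly when it maximizes $E_gX_i^2$, where $X_i=|I_i\cap gI_i|$. Suppose that $G$ does so for every $i$.

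Let $i$ divide $N$. We have $E_gX_i^2\le iE_gX_i=i^3/N$. Equality holds exactly when $I_i$ is a block, meaning that each $gI_i$ equals $I_i$ or is disjoint from it. The group preserving the partition into intervals of length $i$ attains equality. Hence $I_i$ is a block of $G$.

If two primes $p<q$ divided $N$, images of $I_p$ would partition $I_q$, which is impossible. It remains to exclude $N=p^k$ with $p$ odd and $k\ge2$. We may take $G$ to be a $p$-group.

The block $I_{p^2}$ splits into $p$ images $J_0=I_p,J_1,\dots,J_{p-1}$ of $I_p$. Its stabilizer permutes them as a cyclic group of order $p$, and we label them so that it acts by shifts. Each shift $b\in\mathbb Z_p$ arises from a fraction $p/N$ of the elements of $G$.

Take $s=(p+1)/2$, $i=p+s$, $S=I_i\setminus I_p$ and $\xi=|S\cap gS|$. If $g$ does not stabilize $I_{p^2}$, then $X_i=0$. If $g$ acts as the shift $b$, then $X_i=y_b+\xi$, where
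$$y_0=p,\qquad y_b=|S\cap J_b|+|S\cap J_{-b}|\le s\quad(b\ne0).$$
The last bound uses $b\ne-b$. Since $\sum_{b\ne0}y_b=2s$, we have $\sum_by_b^2\le p^2+2s^2$. Also $X_i^2\le y_b^2+(2p+s)\xi$ and $E_g\xi=s^2/N$. Therefore
$$N\,E_gX_i^2\le p^3+4ps^2+s^3 .$$
Because $2i-1=3p\le N$, the circle gives $N\,E_gX_i^2=(2i^3+i)/3$. This exceeds the last bound by $(p-1)^2(p+1)/8$, contradicting the optimality of $G$. ∎

### A.3 Proof of Theorem 2

**Step 1: two formulas for the efficiency.** Identify $s\in\Omega$ with the cell $[s/N,(s+1)/N)$, so that permutations act on $L^2[0,1]$ by translating cells. Let $\Pi$ average over each cell, and put
$$K=\int_0^1a_u\otimes a_u\,du,\qquad M_G=E_g\,g\Pi K\Pi g^{-1}.$$
Norms and inner products of operators are Hilbert-Schmidt. The nonzero eigenvalues of $K$ are those of the Brownian bridge covariance, namely $(\pi l)^{-2}$, $l\ge1$. Moreover,
$$\|M_G\|^2=\langle M_G,K\rangle=E_g\iint\langle\Pi a_u,g\Pi a_v\rangle^2\,du\,dv .$$
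The inner product is Lipschitz in $(u,v)$, and equals $(|I_i\cap gI_j|-ij/N)/N$ at $(\mu_i,\mu_j)$. By (3.2) and (A.2), $\operatorname{Var}V_n^G=2\|M_G\|^2+O(1/n)$ uniformly in $G$, and $\operatorname{Var}V_n=1/45+O(1/n)$. Thus
$$e(V_n,G)=90\|M_G\|^2+O(1/n).\tag{A.3}$$

Next, put $\bar d(s,t)=E_g|gs-gt|$ and $\sigma(G)=\frac{15}2\sum_{s,t}\bar d(s,t)^2$. The matrix $\sum_i(\mathbf 1_{I_i}-\mu_i)(\mathbf 1_{I_i}-\mu_i)'$ is the doubly centered version of $-|s-t|/2$. For transitive $G$, the matrix $\bar d$ has constant row sums, so
$$\sum_{i,j}E_g\big(|I_i\cap gI_j|-ij/N\big)^2=\frac{\sigma(G)}{30}-\frac{(N^2-1)^2}{36}.$$
By (A.2), for fixed $N$ the efficiency of a transitive group is a strictly increasing function of $\sigma(G)$, and
$$e(V_n,G)=3\sigma(G)/N^4-5/2+O(1/n).\tag{A.4}$$

**Step 2: constructions.** For the circle, $\bar d(s,s+l)=2l(N-l)/N$. Hence $\sigma(\mathcal C_N)=N^4-1$, and the efficiency is $\frac12+O(1/n)$.

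Let $N=ab$ and let $H$ be transitive on $a$ points. Let $G$ apply elements of $H$ independently within $b$ consecutive intervals of length $a$, and rotate the intervals. For points in different intervals, $\bar d$ is $a$ times the corresponding value for $\mathcal C_b$. Therefore
$$\sigma(G)=a^4(b^4-1)+b\,\sigma(H).\tag{A.5}$$

With $H=\mathcal C_a$, this exceeds $\sigma(\mathcal C_N)$ by $(b-1)(a^4-1)$. Together with Theorem 1(a), this proves part (a). It also gives $e_N^*\ge\frac12+3(b-1)/b^4-O(1/n)$ for every divisor $b$ of $N$. So $e_N^*\to1/2$ forces the least prime factor to tend to infinity.

For $b=2$, (A.5) replaces the ratio $\rho=\sigma/(\text{degree})^4$ by $15/16+\rho/8$. Applying this $m$ times, starting from $\mathcal C_{N/2^m}$, gives $\rho=15/14-8^{-m}/14+O(N^{-3})$. By (A.4), this is the lower bound in part (b).

**Step 3: the upper bound.** Let $v(N)$ be the maximum of $\|M_G\|^2$ over transitive groups of degree $N$. We prove that
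$$v(N)>164/144^2\quad\Longrightarrow\quad N\text{ is even and } v(N)\le\tfrac1{144}+\tfrac18v(N/2).\tag{A.6}$$
Note that $\frac1{126}-\frac{164}{144^2}=\frac1{36288}$ and $\frac1{144}+\frac18\cdot\frac1{126}=\frac1{126}$. Induction on $m$ then gives $v(N)\le\frac1{126}-8^{-m}/36288$. By (A.3), this is the upper bound in part (b).

Let $G$ attain $v(N)$, put $M=144M_G$, and assume $\|M\|^2>164$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$, and write $\tau(u)=\min(u,1-u)$.

*A majorization bound.* The operator $M$ is an average of conjugates of a compression of $144K$. By Ky Fan's principle, $\sum_{l\le L}\lambda_l\le\sum_{l\le L}144/(\pi l)^2$ for all $L$. For $L=3$ the right side is less than $19.86$. Also $\sum_{l\ge4}144^2/(\pi l)^4<1.6$. Suppose $x_1\ge x_2\ge x_3\ge1$ have sum $19.86$. Weak majorization gives
$$\lambda_1\le x_1,\ \ \lambda_1+\lambda_2\le x_1+x_2\quad\Longrightarrow\quad\|M\|^2\le x_1^2+x_2^2+x_3^2+1.6.\tag{A.7}$$

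*Invariant lines and planes.* Split the range of $M$ into orthogonal irreducible real $G$-invariant subspaces of its eigenspaces. Call them $L_1,L_2,\dots$, in order of decreasing eigenvalue. They consist of step functions of mean zero. If $P$ projects onto a sum of them, then $\operatorname{tr}(PM)=144\int\|Pa_u\|^2du$.

By transitivity, an invariant line is spanned by a function with values $\pm1$. Two orthogonal such functions split $[0,1]$ into four sets of measure $1/4$, indexed by the pairs of signs. Let $m_{\pm\pm}$ be the measures of their intersections with $[0,u]$. Then $\|Pa_u\|^2=2(y^2+z^2)$, where $y=m_{++}-m_{--}$ and $z=m_{+-}-m_{-+}$. Since $|y|,|z|\le\frac14$ and $|y|+|z|\le\tau$, the two eigenvalues have sum at most
$$576\Big[\int_0^{1/4}u^2du+\int_{1/4}^{1/2}\big\{\tfrac1{16}+(u-\tfrac14)^2\big\}du\Big]=15.\tag{A.8}$$

For an irreducible plane with orthonormal basis $f_1,f_2$, put $\zeta=(f_1+\mathrm if_2)/\sqrt2$. Transitivity gives $|\zeta|=1$, so $\|Pa_u\|^2=2|\int_0^u\zeta|^2\le2\tau^2$. An irreducible finite subgroup of $O(2)$ contains a rotation of some order $q\ge3$. The law of $\zeta$ is therefore a mixture of uniform laws on regular $q$-gons.

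Any $l$ vertices of such a polygon have a sum of modulus at most $\sin(\pi l/q)/\sin(\pi/q)$. On each polygon, write the fractions of the vertex masses lying in $[0,u]$ as a mixture of indicators of vertex sets. Concavity of the sine then gives
$$\Big|\int_0^u\zeta\Big|\le\frac{\sin\pi u}{q\sin(\pi/q)}\le\frac{\sin\pi u}{2\sqrt2}\qquad(q\ge4).$$
For $q=3$, every vertex sum has modulus at most 1, so $|\int_0^u\zeta|\le1/3$. The trace of $M$ on the plane is thus at most
$$576\Big[\int_0^{1/4}u^2du+\int_{1/4}^{1/2}\frac{\sin^2\pi u}{8}du\Big]=12+\frac{18}\pi
\quad\text{or}\quad
576\int_0^{1/2}\min(u,\tfrac13)^2du=\frac{160}9 .$$
Both numbers are below $17.78$.

*The top eigenvalue dominates.* If $\dim L_1=2$, then $\lambda_1\le8.89$. If $\dim L_1\ge3$, then $\lambda_1\le19.86/3$. In either case, (A.7) with $x=(8.89,8.89,2.08)$ gives $\|M\|^2<164$. So $L_1$ is spanned by a function $\chi$ with values $\pm1$, and $N$ is even.

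Either $L_2$ is a line and (A.8) applies, or $\lambda_2=\lambda_3$. Hence
$$\lambda_2\le\max\{15-\lambda_1,\ (19.86-\lambda_1)/2\}.$$
If $\lambda_1\le11$, then (A.7) with $x=(11,4.43,4.43)$ gives $\|M\|^2<162$. So $\lambda_1>11$ and $\lambda_2\le4.43$. Put $M'=M-\lambda_1\chi\otimes\chi$. The same majorization, applied to $\lambda_2,\lambda_3,\dots$, gives
$$\|M'\|^2\le2(4.43)^2+1.6<6.4^2 .$$

*The function $\chi$ splits $[0,1]$ at its midpoint.* Put $S(u)=\int_0^u\chi$, choosing the sign of $\chi$ so that $S(1/2)\ge0$. Put $\Delta=\tau-S\ge0$. Reorder the cells so that those with $\chi=1$ come first, keeping the order within each sign. Let $B_u$ be the initial part of measure $u$ in the new order, and set $b_u=\mathbf 1_{B_u}-u$ and $K'=\int b_u\otimes b_u\,du$.

The $G$-average of $\Pi K'\Pi$ has the norm of $M_{G'}$ for a conjugate $G'$ of $G$. Since $G$ is a maximizer, $\langle M,K'\rangle\le\|M\|\,\|M_G\|=\langle M,K\rangle$. That is,
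$$\lambda_1\int(\tau^2-S^2)\,du+\int\langle b_u-a_u,\;M'(a_u+b_u)\rangle\,du\le0.\tag{A.9}$$

For $u\le1/2$, the sets $[0,u]$ and $B_u$ overlap in measure $u-\Delta/2$. Hence $\|b_u-a_u\|_1=\Delta$. The component of $a_u+b_u$ orthogonal to $1$ and $\chi$ has squared norm
$$2u(1-2u)+(2u-\Delta)(1-2u+\Delta)\le\tfrac12 .$$
Taking complements gives the same two conclusions for $u\ge1/2$. The operator $M'$ annihilates $1$ and $\chi$, and by transitivity each row of its kernel has $L^2$ norm $\|M'\|$. So $|M'(a_u+b_u)|\le6.4/\sqrt2<4.53$ pointwise. The second term of (A.9) is therefore at least $-4.53\int\Delta$.

On each half of $[0,1]$, the functions $\Delta$ and $\tau+S$ are monotone in the same direction. Let $\delta$ be the integral of $\Delta$ over that half. Chebyshev's integral inequality gives
$$2\delta\big(\tfrac14-\delta\big)\le\int_{\text{half}}(\tau^2-S^2)\le\int_0^1(\tau^2-S^2)=\frac{12-\lambda_1}{144}<\frac1{144}.$$
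Since $\Delta\le\min(2\tau,\frac12)$, we have $\delta\le3/16$, and the display forces $\delta<1/48$. The first term of (A.9) is then at least $11\cdot\frac{11}{24}\int\Delta\ge5\int\Delta$. So (A.9) implies $\Delta=0$. Thus $\chi=1$ on the left half, $\chi=-1$ on the right half, and $\lambda_1=12$.

*The recursion.* Let $Q$ project orthogonally to $1$ and $\chi$. It commutes with $G$ and $\Pi$, so $M'/144$ is the $G$-average of $\Pi QKQ\Pi$. For $u\le1/2$ we have $Qa_u=\mathbf 1_{[0,u]}-2u\mathbf 1_{[0,1/2]}$, and similarly on the right half. Hence $QKQ$ is the direct sum of two rescaled copies of $K/4$, one on each half.

The stabilizer of $\chi$ is transitive on the cells of each half, and averaging over this subgroup alone gives a norm at least as large. Consequently $\|M'/144\|^2\le\frac2{16}v(N/2)$. This proves (A.6), part (b), and the first assertion of part (c).

**Step 4: degrees without small prime factors.** We use two published theorems.

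- *Jordan's theorem.* A finite subgroup of $GL_d(\mathbb C)$ has an abelian normal subgroup whose index is bounded in terms of $d$.
- *Green and Ruzsa (2005).* Let $Y$ be a finite abelian group whose largest proper subgroup has size $h$. For $A,B\subset Y$ and integers $1\le t\le\min(|A|,|B|)$,
$$\sum_x\min\{t,|A\cap(B+x)|\}\ge t\min\{|Y|,\,|A|+|B|-h-t\}.$$

Let the least prime factor $q$ of $N$ tend to infinity, let $G$ be transitive, and fix $\epsilon>0$. Let $P$ project onto the eigenvectors of $M_G$ with eigenvalue above $\epsilon$. As $\operatorname{tr}M_G\le1/6$, the rank of $P$ is at most $1/(6\epsilon)$, and $\|M_G\|^2\le\|PM_GP\|^2+\epsilon/6$.

By Jordan's theorem, $G$ has a normal subgroup $H$ of index bounded in terms of $\epsilon$, whose commutator subgroup $H'$ fixes the range of $P$ pointwise. The number of $H$-orbits is bounded and divides $N$. So $H$ is transitive for large $q$. It acts on the set $Y$ of $H'$-orbits as a transitive abelian group. We may thus regard $Y$ as an abelian group acting on itself, with $|Y|$ dividing $N$.

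Replacing $G$ by $H$, and $P$ by averaging over $H'$-orbits, can only increase the norm. Therefore
$$\|PM_GP\|^2\le\iint\operatorname{Var}_{x\in Y}\big(X_{uv}(x)\big)\,du\,dv,\qquad X_{uv}(x)=\frac1{|Y|}\sum_yf_u(y)f_v(y-x),$$
where $f_u:Y\to[0,1]$ is the orbit average of $\mathbf 1_{[0,u]}$ and has mean $u$.

If $|Y|=1$, the integral vanishes. Otherwise $|Y|\ge q$ and $h\le|Y|/q$. The variance is convex in each of $f_u$ and $f_v$. The extreme points of the set of functions $Y\to[0,1]$ with given mean are indicators except at one point. At a cost of $O(1/q)$, we may therefore replace $f_u,f_v$ by indicators. Then
$$E\min(t,X_{uv})\ge t\min(1,u+v-t)-O(1/q),\qquad 0\le t\le\min(u,v).$$
The overlap of two independent uniformly placed arcs of lengths $u,v$ on the circle of circumference one attains this bound without the error term. Since $EX^2=2\int_0^\infty[EX-E\min(t,X)]\,dt$, the variance of $X_{uv}$ is at most that for arcs plus $O(1/q)$. The variance for arcs is
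$$2\sum_{l\ge1}\frac{\sin^2(\pi lu)\sin^2(\pi lv)}{(\pi l)^4},$$
whose double integral is $1/180$. Letting $\epsilon\to0$ in (A.3) gives $\limsup e_N^*\le1/2$. The circle supplies the matching lower bound. ∎

### A.4 Proof of Theorem 3

**Part (a).** Put $Q_n=\sum_iw(\mu_i)(U_{(i)}-\mu_i)^2$, which is $V_n$ when $w=1$. For $x=U_{(i)}/\mu_i$, the exponential representation gives $\|x-1\|_p=O(i^{-1/2})$ and $\|\ln x\|_p=O(1)$ for each fixed $p$. The same holds for $(1-U_{(i)})/(1-\mu_i)$, with $N-i$ in place of $i$. Also
$$|2(x-1-\ln x)-(x-1)^2|\le C|x-1|^3(1+|\ln x|),\qquad x>0 .$$
The linear terms cancel in each summand of $W_n^2$. For the Anderson-Darling weight we thus obtain
$$\|W_n^2-Q_n\|_4=O\Big(\sum_i\mu_ii^{-3/2}\Big)=O(n^{-1/2}).$$
For both weights $\|Q_n\|_4=O(1)$. Pooling contracts $L^4$, so it suffices to find the limit in distribution of $Q_n^G$.

For $G=\mathcal B_N$ or $\mathcal C_N$, Parseval's identity gives a sum over the nontrivial characters $\chi$ of $G$:
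$$Q_n^G=\sum_{\chi}\nu_n(\chi)\,N\Big|\sum_sD_s\chi(s)\Big|^2,\qquad
\nu_n(\chi)=\frac1N\sum_iw(\mu_i)\Big|\frac1N\sum_{s<i}\chi(s)\Big|^2 .$$
The characters of $\mathcal B_N$ are the Walsh functions of $s/N$. There are $2^j$ of them whose last binary digit involved is the $(j+1)$th. The integral of each over $[0,u]$ has modulus $\operatorname{dist}(u,2^{-j}\mathbb Z)$, so $\nu_n(\chi)\to\beta_j$. For $\mathcal C_N$, the frequencies $\pm l$ have $\nu_n(\chi)\to\gamma_l$.

The central limit theorem for the exponential variables handles any finite set of characters. Each variable $N|\sum_sD_s\chi(s)|^2$ has mean $N/(N+1)$. Moreover, $\sum_\chi\nu_n(\chi)\to\int u(1-u)w(u)\,du$, which by Parseval's identity is also the sum of the limiting weights. So the remaining terms are asymptotically negligible in mean as the finite set grows. This proves (a).

**Part (b).** List the weights of each limit in decreasing order, repeating $\beta_j$ exactly $2^j$ times and $\gamma_l$ twice. Call the lists $\nu^{\mathcal B}$ and $\nu^{\mathcal C}$. Let $t_{\mathcal B}(d)$ and $t_{\mathcal C}(d)$ be their sums from the $d$th term on, so that $t_{\mathcal B}(1)=t_{\mathcal C}(1)$. We claim that
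$$t_{\mathcal B}(d)<t_{\mathcal C}(d),\qquad d\ge2.\tag{A.10}$$
At even $d$, the value of $t_{\mathcal C}$ is the mean of its neighbors, while $t_{\mathcal B}$ is convex. It is therefore enough to treat $d=2L-1$ with $L\ge2$.

The function $t_{\mathcal B}$ is linear between consecutive powers of two. With braces denoting fractional parts,
$$t_{\mathcal B}(2^j)=2^{-j}\int_0^1\{2^ju\}(1-\{2^ju\})\,w(u)\,du .$$
Below we write $d=x2^j$ with $1\le x\le2$.

*The weight $w=1$.* Here $t_{\mathcal B}(2^j)=2^{-j}/6$, so $d\,t_{\mathcal B}(d)=x(3-x)/12\le3/16$. By the trapezoid inequality for convex functions,
$$d\,t_{\mathcal C}(d)=\frac d{\pi^2}\sum_{l\ge L}l^{-2}\ge\frac2{\pi^2}\Big(1-\frac1{4L^2}\Big)\ge\frac{15}{8\pi^2}>\frac3{16}.$$

*The weight $w=1/u+1/(1-u)$.* For convex $f$ we have $\int_0^1y(1-y)f(y)\,dy\le\frac16\int_0^1f$. Applying this on each unit interval after the first gives
$$2^jt_{\mathcal B}(2^j)=2\int_0^{2^j}\frac{\{y\}(1-\{y\})}y\,dy\le1+\tfrac13\ln2^j .$$
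Interpolating, and using $(x-1)\ln2\le\ln x$, we get
$$d\,t_{\mathcal B}(d)\le\frac{x(3-x)}2\Big[1+\tfrac13\ln2^j+\frac{x-1}{3-x}\cdot\frac{\ln2}3\Big]\le1.125+0.375\ln d.\tag{A.11}$$

Let $c=2.41509\ldots$ be Euler's constant plus $\ln2\pi$. The standard formula for the cosine integral gives
$$\pi^2l^2\gamma_l=\int_0^{2\pi l}\frac{1-\cos y}y\,dy=\ln l+c+\int_0^\infty\frac{ye^{-2\pi ly}}{1+y^2}\,dy .$$
The last integral lies between $0$ and $(2\pi l)^{-2}$. So the two largest $\gamma_l$ are below $0.2473$ and $0.0789$. The total weight is 1, whence $t_{\mathcal C}(3)>0.505$ and $t_{\mathcal C}(5)>0.347$. Direct integration gives
$$t_{\mathcal B}(3)=1-\beta_0-\beta_1=3-6\ln2+\tfrac32\ln3<0.49,$$
and (A.11) gives $t_{\mathcal B}(5)<0.346$.

For $L\ge4$, apply the trapezoid inequality to the convex decreasing function $(\ln y+c)/y^2$, and use $\ln L\ge\ln(d/2)+1/(2L)$. This yields
$$d\,t_{\mathcal C}(d)\ge\frac4{\pi^2}\Big[\ln\frac d2+c+1-\frac{\ln L+c}{4L^2}\Big]\ge1.078+0.405\ln d .$$
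For $d\ge7$ this exceeds the right side of (A.11). So (A.10) holds.

*From weights to power.* Let $\xi_l$ be independent standard normal variables. For a nonnegative summable sequence $\nu$, put
$$\Psi(\nu)=\max\Big\{E\Big[\varphi\sum_l\nu_l\xi_l^2\Big]:\ 0\le\varphi\le1,\ E\varphi=\alpha\Big\}.$$
This is the integral over $(1-\alpha,1)$ of the quantile function of $\sum\nu_l\xi_l^2$. By Proposition 1 and part (a), $\Gamma_w(G,\alpha)/N\to\Psi(\nu)-\alpha\sum_l\nu_l$, where $\nu$ is the list belonging to $G$. The two lists have equal sums.

The function $\Psi$ is symmetric, convex, increasing and continuous in $\ell^1$. Hence it is monotone under majorization. Form $\nu'$ from $\nu^{\mathcal B}$ by moving a small amount from the first entry to the second. By (A.10), $\nu'$ still majorizes $\nu^{\mathcal C}$, so $\Psi(\nu^{\mathcal C})\le\Psi(\nu')$.

Finally, $\nu'$ is a proper convex combination of $\nu^{\mathcal B}$ and the list with its first two entries exchanged. If $\Psi(\nu')=\Psi(\nu^{\mathcal B})$, one test would be optimal for both of these lists. Their Neyman-Pearson regions differ with positive probability, since $\beta_0>\beta_1$. Hence $\Psi(\nu^{\mathcal C})\le\Psi(\nu')<\Psi(\nu^{\mathcal B})$. ∎
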